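# A SHORT PROOF FOR BASIC TROUBLESHOOTING WITH CALL-SERVICE

Claude

*Autonomous unpublished manuscript*

**Key words:** Decision-theoretic troubleshooting, call service, search and stop, backward induction.

## Abstract

A device has a single fault. Each of $n$ repair actions has a fixed cost, addresses its own fault, may be imperfect and is tried at most once. At any time the device can be repaired for certain by calling service at a fixed price. Lín showed that a sequence of least expected cost is found in $O(n\log n)$ time by sorting the actions and cutting off a tail. We give a shorter proof of this theorem. Writing the expected cost as a prepayment minus a refund reduces the argument to one lemma with a few lines of proof. The induction that applies the lemma also verifies the algorithm.

## Introduction

Suppose that a washing machine will not drain. Its owner can clean the filter, straighten the hose, replace the pump, or give up and pay a technician. The owner must decide in what order to try the repairs and when to give up.

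Without the technician, the answer is classical: try the actions in order of non-increasing ratio of success probability to cost [2, 3]. This is Smith's rule from scheduling [8]. With the technician, we must also choose which actions to try. Lín [5] proved that an $O(n\log n)$-time algorithm, refining one proposed in [2], still finds an optimum. This refuted a conjecture in [3] that the problem is harder than sorting. The call-service action is taken up again in [6].

The proof in [5] derives three properties of an optimal sequence by computing with conditional probabilities:

- its actions are sorted;
- its last action is worth its cost;
- every omitted action has a lower ratio than the last one used.

These leave $n+1$ candidates. That the algorithm selects the cheapest of them is then stated without further argument.

We use one property instead: *it is optimal either to call service at once or to begin with an action of highest ratio*. This dichotomy is not new. Ross [7] proved it for a search-and-stop problem with equal rewards, in which a location may be searched repeatedly; see also Chew [1]. Interchanging adjacent actions is the standard argument of [8], and counting the cost of the steps *not* taken is a familiar device in search theory (see e.g. [4]).

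Our contribution is the short derivation in Section 2. Once the cost is written in terms of the steps not taken, inserting an action at the front changes no existing term, and the dichotomy follows at once. No earlier result is used. Our comparison of proofs is with [5]; we have not compared ours with the full texts of [1, 6, 7].

## 1. Problem statement and result

The model is that of [5]. Exactly one of the **faults** $F_1,\dots,F_m$ is present, and $F_i$ has probability $f_i>0$. There are $n\le m$ **actions** $A_1,\dots,A_n$. Action $A_i$ has cost $c_i>0$. It repairs $F_i$ with probability $q_i\le 1$ and repairs no other fault. The events "$A_i$ succeeds" are therefore pairwise disjoint, with probabilities $p_i=q_if_i$. Their sum may be less than 1. The **call-service** step $CS$ always succeeds and has cost $c_{CS}\ge 0$.

A **sequence** is a list of distinct actions, possibly none, followed by $CS$. Its steps are performed until one succeeds, and $ECR$ denotes the expected total cost.

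DEFINITION. A sequence is **optimal** if it minimizes $ECR$ over all choices of the actions and of their order.

Let $\epsilon_j$ be the event that $A_1,\dots,A_j$ all fail, so that $P(\epsilon_j)=1-p_1-\dots-p_j$. For $j\le n$ we have $P(\epsilon_{j-1})\ge f_j>0$. If $t$ is a sequence using only actions from $A_{j+1},\dots,A_n$, the conditional expected costs satisfy

$$ECR(A_j,t\mid\epsilon_{j-1})=c_j+\Bigl(1-\frac{p_j}{P(\epsilon_{j-1})}\Bigr)\,ECR(t\mid\epsilon_j). \tag{1}$$

Here $ECR(CS\mid\epsilon_j)=c_{CS}$, by convention also when $j=n$ and $P(\epsilon_n)=0$.

THEOREM 1 (Lín [5]). The following algorithm returns an optimal sequence. It can be implemented in $O(n\log n)$ time, counting arithmetic operations and comparisons at unit cost.

**Algorithm 1.**

1. Renumber the actions so that $p_1/c_1\ge\dots\ge p_n/c_n$, breaking ties arbitrarily. Start with the list $[A_1,\dots,A_n,CS]$.
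2. Scan the current list backwards. At the first action $A_j$ encountered with
$$c_{CS}<ECR(A_j,\dots,CS\mid\epsilon_{j-1}),$$
replace $A_j$ and everything after it by $CS$, and end the scan. Repeat until a scan changes nothing.
3. Return the list.

REMARK. One scan is one call of the function *improveSequence* of [5]. We have corrected two slips in the printed algorithm.

- The order is printed as "non-decreasing", although the proof in [5] uses the non-increasing order.
- The printed initial list lacks the final $CS$. This is harmless if $\sum p_i=1$, but not in general. For $n=1$, $p_1=1/2$, $c_1=2$ and $c_{CS}=3$, the action would be kept, although $ECR(A_1,CS)=3.5>3$.

## 2. Proof of the Theorem

For an action $A_i$ in a sequence $s$, let $T_i$ be the total cost of the steps after $A_i$, including $CS$. Imagine paying for all of $s$ in advance and being refunded $T_i$ if $A_i$ repairs the device. As the successes are disjoint, this happens with probability $p_i$, wherever $A_i$ stands. Hence

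$$ECR(s)=c_{CS}-\sum_{A_i\in s}\,(p_iT_i-c_i). \tag{2}$$

LEMMA 1. Let the actions have pairwise disjoint success events, and let $A_1$ have the highest ratio $p_i/c_i$. Then some optimal sequence is $[CS]$ or begins with $A_1$.

*Proof:* Suppose that $[CS]$ is not optimal, and let $s$ be optimal. The sum in (2) is then positive. We bring $A_1$ to the front of $s$ without decreasing this sum.

If $A_1$ occurs in $s$, move it forward one place at a time. Passing $A_i$ adds $c_i$ to $T_1$ and subtracts $c_1$ from $T_i$, so the sum changes by $p_1c_i-p_ic_1\ge0$.

If $A_1$ does not occur in $s$, put it in front. The old terms are unchanged, and one of them, say $p_iT_i-c_i$, is positive. The new term $p_1T_1-c_1$ is then positive too, because $T_1\ge T_i$ and $p_1/c_1\ge p_i/c_i$. ■

*Proof (of THEOREM 1):* After a cut at $A_j$, the next scan starts at $A_{j-1}$. So step 2 tests $A_n,\dots,A_1$ once each, in this order. After the test of $A_j$ the list is $[A_1,\dots,A_{j-1},s_j]$, where $s_{n+1}=[CS]$ and

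$$s_j=\text{the cheaper of }[CS]\text{ and }[A_j,s_{j+1}],\text{ given }\epsilon_{j-1},$$

with ties going to the latter.

We show by downward induction that $s_j$ minimizes $ECR(\,\cdot\mid\epsilon_{j-1})$ among sequences using only actions from $A_j,\dots,A_n$. For $j=n+1$ there is only one such sequence. For $j\le n$, conditioning on $\epsilon_{j-1}$ keeps the successes disjoint and divides $p_j,\dots,p_n$ by the same positive number, so $A_j$ has the highest ratio. By Lemma 1, some minimizer is $[CS]$ or has the form $[A_j,t]$. By (1) and the induction hypothesis, $t=s_{j+1}$ is a best choice of $t$. Thus $s_j$ is a minimizer. In particular, the returned sequence $s_1$ is optimal.

Sorting takes $O(n\log n)$ time, and all the $P(\epsilon_j)$ are computed in $O(n)$ time. Store the list by its length and keep the value $ECR(s_{j+1}\mid\epsilon_j)$. By (1), each of the $n$ tests and updates then takes constant time. ■

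REMARK. Actions of cost zero can be admitted by giving them the ratio $+\infty$. If $c_1=0$, the two increments in the proof of Lemma 1 are $p_1c_i$ and $p_1T_1$, and both are non-negative. If $c_1>0$, no action has cost zero and the proof applies as written.

## Conclusions

Lín's theorem follows from one observation about formula (2): if any action in a sequence pays for itself, then so does an unused action of highest ratio placed in front of it all. Together with the usual interchange, this leaves two choices at each step, and Algorithm 1 is backward induction over those choices.
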